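\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EUBO}{\mathrm{EUBO}}
\newcommand{\KG}{\mathrm{KG}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Direct Proof of One-Step Optimality\\ for Preference Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of choosing two outcomes for a decision-maker to compare
before one outcome is recommended to them. Lin, Astudillo, Frazier, and Bakshy
(2022) proved that a pair maximizing the expected utility of the best option
(EUBO) is one-step Bayes optimal when answers are exact, and is within
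$\lambda/\sqrt{2e}$ of that optimal value under probit noise of level $\lambda$.
We derive both guarantees from a single inequality, whose proof takes two
displayed lines. The argument constructs no improved query and uses neither the
closed form of EUBO nor a Chernoff bound. It applies to any integrable posterior
and lowers the error term to $\lambda/\sqrt{4\pi}$.
\end{abstract}

\section{INTRODUCTION}

In many applications of Bayesian optimization, an experiment has several outcomes,
and the trade-off among them must be learned from a decision-maker (DM) through
pairwise comparisons. The knowledge gradient scores a comparison by how much its
answer is expected to improve the final recommendation. Its definition places a
maximization inside an expectation, which makes it awkward to optimize.

This work concerns the main theorem of \citet{lin2022}, which avoids that
difficulty. If the DM answers without error, then a pair that maximizes the
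expected utility of the best option (EUBO) also maximizes the knowledge gradient.
A companion theorem bounds the loss when answers are noisy.

The existing approach, due to \citet{viappiani2010}, works by improving queries.
Given a query, one selects a best recommendation for each possible answer, treats
these recommendations as a new query, and compares the two. \citet{lin2022} obtain
their main theorem from this construction by contradiction. They then reach the
noisy case by combining that theorem with three further lemmas.

We instead bound the difference between two knowledge gradients directly:
\emph{no two-valued observation is worth more than the DM's answer to an
EUBO-optimal query, plus the expected utility that the DM gives up in that answer.}
An exact answer gives up nothing, which is the main theorem. A probit answer gives
up at most $\lambda/\sqrt{4\pi}$, which is the companion theorem.

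\paragraph{Contributions}
\begin{itemize}
\item We prove both guarantees of \citet{lin2022} from one elementary lemma,
without relying on any result from the preference learning literature.
\item We replace their noise estimate with a one-line convexity argument, which
also gives a smaller constant.
\item We show that a maximizer of EUBO exists without computing EUBO, so no step
requires a Gaussian posterior.
\end{itemize}

\section{OTHER RELATED WORK}

The closest earlier work is that of \citet{viappiani2010,viappiani2020}, who
discovered that optimal recommendation sets are optimal choice queries. Two
observations in our proof also underlie theirs and that of \citet{lin2022}: an
option picked from a pair is no better than the best option in the pair, and one
may always recommend the option that the DM picked. The idea of handling noise
through the worst-case loss in a single choice comes from these works as well.
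\citet{astudillo2023} extend the results of \citet{lin2022} to queries with more
than two options and to logistic noise.

Our starting point is to fix the recommendation for each answer before the answer
arrives. This is the classical passage from the extensive to the normal form of a
decision problem \citep{raiffa1961}, known in Bayesian optimization as the
one-shot knowledge gradient \citep{balandat2020}. \citet{wu2026} use this form for
pairwise comparisons to optimize the knowledge gradient numerically, and refer to
\citet{lin2022} for the optimality of EUBO. We use it to prove that optimality.

Finally, our noise estimate is an instance of the known fact that Markov's
inequality can be halved for a decreasing density
\citep[see][Lemmas~5 and~6]{huber2018}. We prove the instance that we need.

\section{PROBLEM SETTING}

\subsection{Preference Model}

All probabilities refer to the current posterior on the DM's utility function
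$g:\R^k\to\R$. In \citet{lin2022} this posterior is modeled as a Gaussian process.
We assume only that each $g(y)$ is integrable. We write $\mu(y)=\E[g(y)]$, and $K$
for the covariance function when it exists. The achievable outcomes form a
non-empty set $\Y\subseteq\R^k$ with $\mu^*=\sup_{y\in\Y}\mu(y)<\infty$.

A \emph{query} is a pair $\by=(y_1,y_2)\in\R^k\times\R^k$, not necessarily in
$\Y^2$. Its \emph{response} at noise level $\lambda$ is a random index
$r_\lambda(\by)\in\{1,2\}$. For $\lambda=0$, it indexes an option of largest
utility, with ties broken arbitrarily. For $\lambda>0$,
\[
\prob\bigl(r_\lambda(\by)=1\mid g\bigr)
=\Phi\left(\frac{g(y_1)-g(y_2)}{\sqrt2\,\lambda}\right),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{Acquisition Functions}

A \emph{binary observation} is any $\{1,2\}$-valued random variable $r$ defined
jointly with $g$. Its knowledge gradient is
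\[
\KG(r)=\sum_{i=1}^2\prob(r=i)\,\sup_{z\in\Y}\E[g(z)\mid r=i]\;-\;\mu^*,
\]
where an answer of probability zero contributes zero. As in the proofs of
\citet{lin2022}, conditioning on the answer is exact. Their two acquisition
functions are
\[
V_\lambda(\by)=\KG\bigl(r_\lambda(\by)\bigr)
\qquad\text{and}\qquad
\EUBO(\by)=\E\bigl[\max\{g(y_1),g(y_2)\}\bigr].
\]
We write suprema where they write maxima, since we never need a best
recommendation to exist.

\section{ONE-STEP OPTIMALITY OF EUBO}

\subsection{Exact and Noisy Responses}

The first result is Theorem~1 of \citet{lin2022}, with its regularity conditions
attached only to the conclusion that needs them (see \S\ref{sec:hypotheses} of the
supplementary material).

\begin{theorem}\label{thm:exact}
We have
\[
\argmax_{\by\in\Y^2}\EUBO(\by)\;\subseteq\;\argmax_{\by\in\R^k\times\R^k}V_0(\by).
\]
If $\Y$ is compact and $\mu$ and $K$ are continuous, then $\EUBO$ has a maximizer
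in $\Y^2$.
\end{theorem}

The second result allows noise.

\begin{theorem}\label{thm:noisy}
Let $\by^*$ maximize $\EUBO$ over $\Y^2$, and let $\lambda\ge0$. Then
$V_\lambda(\by^*)\ge\KG(r)-\lambda/\sqrt{4\pi}$ for every binary observation $r$.
In particular,
\[
V_\lambda(\by^*)\;\ge\;\sup_{\by\in\R^k\times\R^k}V_0(\by)-\frac{\lambda}{\sqrt{4\pi}}.
\]
\end{theorem}

This contains Theorem~2 of \citet{lin2022}, where the competing queries lie in
$\Y^2$ and the constant is $1/\sqrt{2e}\approx0.429$ in place of
$1/\sqrt{4\pi}\approx0.282$. Complete proofs of both theorems are in
\S\ref{sec:proofs}.

\subsection{Comparison With the Earlier Argument}

\paragraph{Exact Responses}
The earlier proof selects posterior maximizers, forms a second query from them,
proves two inequalities between EUBO and the knowledge gradient, and derives a
contradiction. Here we write each knowledge gradient as one supremum and subtract.
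This step rests on the same two observations as before, and the saving lies in
removing the construction around them.

\paragraph{Noisy Responses}
The earlier proof introduces a noisy version of EUBO, proves three lemmas, and
invokes the noise-free theorem. Its main estimate passes to the complementary
error function, quotes a Chernoff-type bound, and maximizes the resulting
expression. Here the lemma used for exact responses applies unchanged, and the
estimate needs only the convexity of the normal tail.

\paragraph{Existence}
The earlier proof derives a closed form for EUBO under a Gaussian posterior and
checks its continuity, including at zero variance. Here it suffices that the
maximum of two numbers is a Lipschitz function of them.

\section{CONCLUSION}

The exact and noisy guarantees for EUBO are two cases of one inequality. Its proof
is unchanged if $\{1,2\}$ is replaced by $\{1,\dots,q\}$, so it also yields the
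noise-free theorem of \citet{astudillo2023} for queries with $q$ options. To treat
another response model, one only has to bound the utility lost in a single choice.
We do not claim that the constant in Theorem~\ref{thm:noisy} is the best possible.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{THEORETICAL RESULTS}\label{sec:proofs}

Both theorems follow from the next lemma.

\begin{lemma}\label{lem:main}
Let $\by^*$ maximize $\EUBO$ over $\Y^2$. For any binary observations $r$ and $s$,
\begin{equation}\label{eq:main}
\KG(r)-\KG(s)\;\le\;\E\bigl[\max\{g(y_1^*),g(y_2^*)\}-g(y_s^*)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The two suprema in the definition of $\KG$ are over separate variables, so
\[
\KG(r)+\mu^*
=\sum_{i=1}^2\sup_{z_i\in\Y}\E\bigl[g(z_i)\mathbf{1}\{r=i\}\bigr]
=\sup_{\bz\in\Y^2}\E[g(z_r)],
\]
and likewise for $s$. Every $\bz\in\Y^2$ satisfies
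$\E[g(z_r)]\le\EUBO(\bz)\le\EUBO(\by^*)$, and likewise for $s$, so both suprema
are finite. Using this bound for $r$ and taking $\bz=\by^*$ for $s$ gives
\[
\KG(r)-\KG(s)
=\sup_{\bz\in\Y^2}\E[g(z_r)]-\sup_{\bz\in\Y^2}\E[g(z_s)]
\le\EUBO(\by^*)-\E[g(y_s^*)].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Let $\by^*$ maximize $\EUBO$ over $\Y^2$, and let $\by\in\R^k\times\R^k$. With
$r=r_0(\by)$ and $s=r_0(\by^*)$, the right-hand side of \eqref{eq:main} is zero.
Hence $V_0(\by)\le V_0(\by^*)$, which is the inclusion.

If $\mu$ and $K$ are continuous, then as $z\to y$,
\[
\bigl(\E|g(y)-g(z)|\bigr)^2
\le\bigl(\mu(y)-\mu(z)\bigr)^2+K(y,y)-2K(y,z)+K(z,z)\longrightarrow0.
\]
Since $|\EUBO(\by)-\EUBO(\bz)|\le\sum_{i=1}^2\E|g(y_i)-g(z_i)|$, the function
$\EUBO$ is continuous. It therefore attains its maximum on $\Y^2$ when $\Y$ is
compact.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noisy}}

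\begin{proof}
Take $s=r_\lambda(\by^*)$ in \eqref{eq:main}. The right-hand side vanishes if
$\lambda=0$, so let $\lambda>0$. Put $D=|g(y_1^*)-g(y_2^*)|$ and
$Q(t)=\prob(\sqrt2\,\lambda Z>t)$, where $Z$ is standard normal. Given $g$, the DM
loses $D$ with probability $Q(D)$ and otherwise loses nothing. The right-hand side
of \eqref{eq:main} is thus $\E[D\,Q(D)]$.

The normal density decreases on $[0,\infty)$, so $Q$ is convex there. Its value at
the midpoint of an interval is therefore at most its average over the interval.
Hence, for every $d\ge0$,
\[
d\,Q(d)\;\le\;\frac12\int_0^{2d}Q(t)\,dt
\;\le\;\frac12\int_0^\infty Q(t)\,dt
\;=\;\frac{\lambda}{\sqrt2}\,\E[\max\{Z,0\}]
\;=\;\frac{\lambda}{\sqrt{4\pi}}.
\]
It follows that $\KG(r)-V_\lambda(\by^*)\le\lambda/\sqrt{4\pi}$. Taking
$r=r_0(\by)$ and the supremum over $\by$ gives the last assertion.
\end{proof}

\section{DETAILS ON THE HYPOTHESES}\label{sec:hypotheses}

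This section is not used in the proofs. \citet{lin2022} state their Theorem~1
twice. The main text assumes a continuous mean and covariance, without mentioning
compactness. The supplement assumes that $\Y$ is compact, but writes the covariance
condition as continuity of $y\mapsto K(y,y)$. Our inclusion needs none of these
conditions, so it covers both versions.

For existence, we read the two statements together: $\Y$ is compact, $\mu$ is
continuous, and $K$ is jointly continuous. These are the conditions their proof
uses, and neither of the weaker readings suffices. In the following examples,
$Z_1$ and $Z_2$ are independent standard normal variables.

\paragraph{Without Compactness}
Let $\Y=(0,1)$ and $g(y)=y+Z_1$. Then $\mu$ and $K$ are continuous, but
$\EUBO(\by)=\max\{y_1,y_2\}$ has no maximizer in $\Y^2$.

\paragraph{With Continuity on the Diagonal Only}
Let $\Y=[0,1]$, $\theta(y)=\pi(y-\lfloor y\rfloor)$, and
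$g(y)=Z_1\cos\theta(y)+Z_2\sin\theta(y)$. Then $\mu(y)=0$ and $K(y,y)=1$ for all
$y$, while
\[
\EUBO(\by)=\tfrac12\,\E|g(y_1)-g(y_2)|
=\sqrt{\frac2\pi}\,\left|\sin\frac{\theta(y_1)-\theta(y_2)}2\right|.
\]
Since $\theta(\Y)=[0,\pi)$, the supremum $\sqrt{2/\pi}$ is not attained.

\end{document}
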